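# The Price of Lyapunov Certificates in Learning Regions of Attraction from Fixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods usually certify a region of attraction through a sublevel set of a Lyapunov function. This paper measures how much data that choice wastes. An unknown vector field in dimension $d$ satisfies, with slack, a Lipschitz bound, derivative bounds, or a Hilbert bound of Matérn smoothness $\nu>1$. It is observed at $n$ fixed quasi-uniform states, exactly or with Gaussian noise. We consider smooth systems whose region of attraction has a repelling boundary that meets the admissible set and carries no equilibrium. For these we determine, up to constants, the best accuracy of positively invariant inner estimates and that of arbitrary inner estimates. The two differ by a power of $n$ precisely when the data are noisy or the bound is of Hilbert type. In fixed dimension, polynomially many second order cone programs attain the better accuracy.

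With exact data and Hilbert bounds, the loss can be far larger. For $d\ge4$ we construct systems for which $N$ samples prove that the whole admissible set is attracted, whereas a Lyapunov function common to all consistent models requires at least a constant times $N^{d/(8\nu)}$ samples, wherever they are placed.

**Keywords:** Stability of nonlinear systems, data informativity, sample complexity, kernel methods, invariant sets.

## 1 Introduction

To decide whether a disturbed system will return to its equilibrium, one needs an inner estimate of its region of attraction (RoA). When a model is known, the estimate is normally a sublevel set of a Lyapunov function (LF), and converse theorems justify this choice. Data-driven methods have kept the same certificate. Tacchi, Lian and Jones [1] turn a fixed dataset and a regularity bound into a set $F(x)$ of possible velocities at each state, and look for one LF that decreases along all of them. They consider Lipschitz, derivative and Hilbert bounds, obtain a second order cone program (SOCP) for the first kind, and ask when a dataset is rich enough for an LF to be learnt.

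This raises a more basic question: does an LF extract what the data know about the RoA? In general it does not. An LF must withstand, at every state, the largest error that could hide at that state. A single vector field cannot always be that wrong along a whole trajectory, because a Hilbert norm is a budget shared among the visited states, and independent noise averages out. The contributions are the following.

- For quasi-uniform data and a bound that holds with slack, every certified invariant set must tolerate disturbances of the order of the pointwise estimation error, away from equilibria and from the prior estimate (Theorem 5). This holds however the set is computed.
- An algorithm based on SOCPs certifies every state that tolerates disturbances of the order of the error *averaged along a curve*, provided the RoA stays away from other equilibria (Theorem 10). It covers all three kinds of bounds.
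- For smooth systems with a repelling, equilibrium-free boundary, both results are sharp. Invariance then costs exactly one dimension, in the sense of formula (2) below (Theorem 11).
- For exact data and Hilbert bounds, there are systems on which LFs need a power of the sufficient sample size, with an exponent growing linearly in $d$, even if the samples are placed optimally (Theorem 12).

### Previous Work

The framework of [1] has been developed with sequential refinement [2], linear programming [3] and sums of squares [4]. Pointwise uncertainty sets also underlie Gaussian process methods [5], deterministic kernel bounds [6] and polynomial approximation [7]. Upper error bounds for learnt Lyapunov and Zubov functions are given in [8, 9]. The sample bounds of [10, 11] concern the probability that a decrease condition fails on a new trajectory. Asking what holds for all systems consistent with the data is the informativity viewpoint of [12]. To our knowledge, the sample complexity of Lyapunov certificates has not previously been separated from that of the RoA itself.

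Replacing invariance by a finite-time or recurrence condition is an established idea [13, 14, 15]. The data-driven algorithms of [14, 15] use trajectories of the system, whereas only velocity samples are available here. The last step of our algorithm is a cell mapping in the tradition of [16].

The closest statistical work is that of Koltchinskii, Sakhanenko and Cai [17]. They showed that one integral curve of a noisy $C^2$ field can be estimated, on a finite horizon, with the variance of a $(d-1)$-dimensional problem. Lower bounds followed in [18]. This variance effect is their discovery, and we build on it. Our lower bounds use the standard change-of-measure method [19].

Section 2 states the problem. Section 3 bounds what invariant sets can certify, and Section 4 presents the algorithm. Section 5 contains the two separation theorems, and Section 6 concludes. Two longer proofs are in the appendices.

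**Notation:** $|\cdot|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $\mathsf e_1,\dots,\mathsf e_d$ is the canonical basis. Smooth means $C^\infty$. Positive constants $c,C$ may change from line to line. They depend on the fixed objects of Section 2.1, including $d$, and on further parameters where stated, but never on the sample size or the estimator. Statements involving $n$ are made for $n$ large enough, except in Theorem 12.

## 2 Certifying regions of attraction from data

### 2.1 Unknown system, side information, fixed data

Let $d\ge2$ and $\Omega=[-1,1]^d$. The admissible set $X$ is open with $\overline X\subset\operatorname{int}\Omega$, and $A\subset X$ is a compact neighbourhood of $0$. The unknown system is $\dot x=f(x)$, with $f(0)=0$, flow $\varphi_t$ and RoA

$$R(f)=\{x:\ \varphi_t(x)\in X\text{ for all }t\ge0,\ \ \varphi_t(x)\to0\}.\tag{1}$$

**Assumption 1.** A bound $\|f\|_\Sigma\le\beta$ is known. On fields vanishing at $0$, the norm $\|\cdot\|_\Sigma$ is equivalent to that of $W^{s,p}(\Omega)$, in one of three cases:

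1. Lipschitz bound: $p=\infty$ and $s=1$.
2. Derivative bounds: $p=\infty$ and $s\ge2$ is an integer.
3. Hilbert bound: $p=2$ and $s>1+d/2$.

We write $\nu=s-d/p\ge1$. The third case includes the reproducing kernel Hilbert spaces of Matérn kernels of smoothness $\nu>1$ [20]. Fix $M\ge1$ such that all these fields are $M$-Lipschitz and bounded by $M$. They are extended to $\mathbb R^d$ by composition with the projection onto $\Omega$.

**Assumption 2.** The origin is locally asymptotically stable and $A\subset R(f)$.

Then $R(f)$ is open, and $A^+=\bigcup_{t\ge0}\varphi_t(A)$ is a compact subset of it. Let $\mathcal F$ be the class of fields satisfying Assumptions 1 and 2. Lower bounds will hold at fields with slack, namely in $\mathcal F^\circ=\{f\in\mathcal F:\|f\|_\Sigma\le\beta/2\}$.

**Assumption 3.** The data are $f_i=f(x_i)+\sigma W_i$, $1\le i\le n$. Here $\sigma\ge0$ is known and the $W_i$ are independent standard Gaussian vectors. The states $x_i\in\Omega$ are fixed and *quasi-uniform*: for a constant $\Lambda\ge1$, every point of $\Omega$ is within $\Lambda n^{-1/d}$ of a sample, and distinct samples are at least $n^{-1/d}/\Lambda$ apart.

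The law of the data is $\mathbb P_f$. When $\sigma=0$, a field of $\mathcal F$ is *consistent* if it interpolates the data.

### 2.2 Sound estimates and invariant estimates

A set $S$ is *invariant for $f$* if every trajectory starting in $S$ remains in $S$ as long as it has not met $A$.

**Definition 1.** An estimator maps the data to a set $\widehat R$. It is *sound* if, for every $f\in\mathcal F$, the inclusion $\widehat R\subset R(f)$ holds on an event of $\mathbb P_f$-probability at least $1-1/n$. It is *invariant* if, on such an event, $\widehat R$ is also invariant for $f$.

For $\sigma=0$, these properties must hold for every consistent field, which is the robust requirement of [1].

*Remark.* If a continuous function $V$ does not increase along trajectories in $X\setminus A$, then every sublevel set $\{V<a\}\subset X$ is invariant. Hence a sound method that returns a certified sublevel set of a Lyapunov or barrier function is an invariant estimator. This includes any use of [1, Theorem 4], with any class of candidates.

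Let $\operatorname{dep}(x)=\operatorname{dist}(x,\mathbb R^d\setminus R(f))$ be the depth of $x$ in the RoA.

**Problem 2.** Determine how small the width of the missed layer,
$$\Delta=\sup\{\operatorname{dep}(x):x\notin\widehat R\},$$
can be made by sound estimators, and by invariant estimators.

Both answers come from one formula. For $k\in\{d-1,d\}$, set

$$\nu_k=s-\frac kp,\qquad h_k=\begin{cases}n^{-1/d}&\text{if }\sigma=0,\\[2pt](\log n/n)^{1/(2\nu_k+k)}&\text{if }\sigma>0,\end{cases}\qquad\varepsilon_k=h_k^{\nu_k}.\tag{2}$$

We have $\varepsilon_k\le h_k$ and $\varepsilon_{d-1}\le\varepsilon_d$. If $\sigma>0$, then moreover

$$\varepsilon_k^2\,n\,h_k^k=\log n,\qquad h_kn^{1/d}\to\infty.\tag{3}$$

## 3 The limits of Lyapunov inference

Section 3.1 describes perturbations that the data cannot detect. Section 3.2 shows that an invariant set must resist switching among them, although each is a different system.

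### 3.1 Perturbations hidden from the data

Call $g\in\mathcal F$ *hidden at $f$* if
$$\sum_{i=1}^n|g(x_i)-f(x_i)|^2\le\frac{\sigma^2\log n}{2(d+2)^2}.$$
Given $L\ge1$, a *bump of width $h\le1$* is a smooth field supported in a ball of radius $Lh$, whose derivatives of order $j\le s+1$ are bounded by $Lh^{-j}$.

**Lemma 3.** The following hold, with constants depending on $L$.

(i) If $g$ is hidden at $f$ and $\mathbb P_g(E)\le1/n$, then $\mathbb P_f(E)\le n^{-(d+1)/(d+2)}$. If $\sigma=0$, then $\mathbb P_f(E)=0$.

(ii) If $\phi$ is a sum of $N$ bumps of width $h$ with disjoint supports avoiding $0$, then $\|\phi\|_\Sigma\le CN^{1/p}h^{-\nu}$.

(iii) Let also $f\in\mathcal F^\circ$, $k\in\{d-1,d\}$, $h_k/L\le h\le h_k$ and $N\le Lh^{k-d}$. Suppose that the supports lie in $\Omega\setminus A^+$ and, if $\sigma=0$, contain no sample. Then $f+\alpha\phi$ is hidden at $f$ whenever $|\alpha|\le c\varepsilon_k$.

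*Proof.* (i) For $\sigma=0$ the two laws are the same point mass. Otherwise put $r=2(d+2)$ and $S=\sigma^{-2}\sum_i|g(x_i)-f(x_i)|^2\le2r^{-2}\log n$. The ratio $d\mathbb P_f/d\mathbb P_g$ has $r$-th moment $e^{r(r-1)S/2}$ under $\mathbb P_g$. Hölder's inequality gives
$$\mathbb P_f(E)\le n^{-1+1/r}e^{(r-1)S/2}\le n^{-1+2/r}.$$

(ii) For integers $j\le s+1$, the $W^{j,p}$ norm of $\phi$ is at most $Ch^{-j}(Nh^d)^{1/p}$. For non-integer $s$, interpolate between the two neighbouring integers.

(iii) By (ii), $\|\alpha\phi\|_\Sigma\le C|\alpha|h^{-\nu_k}\le\beta/2$ for small $c$. The field is unchanged near $A^+$, so Assumption 2 persists. If $\sigma=0$, there is nothing more to check. If $\sigma>0$, each support contains at most $Cnh^d$ samples, so by (3)
$$\sum_i|\alpha\phi(x_i)|^2\le C\alpha^2nh^k\le Cc^2\log n.\qquad\square$$

### 3.2 Invariance forces robustness

For $\rho>0$, let $X_\rho=\{x\in X:|f(x)|\ge\rho,\ \operatorname{dist}(x,A^+)\ge\rho\}$. Fix any $t_0>0$ with

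$$e^{Mt_0}-1\le\frac1{4\sqrt d},\qquad2Mt_0\le\min\{\rho,\operatorname{dist}(X,\partial\Omega)\}.\tag{4}$$

In this subsection, constants depend on $\rho$ and $t_0$ but not on $f$.

**Proposition 4.** For each $f\in\mathcal F^\circ$ there is a family $\mathcal G\ni f$ of at most $Ch_d^{-d}$ fields hidden at $f$ with the following property. From any $x\in X_\rho$, any point of $B(\varphi_{t_0}(x),c\varepsilon_d)$ can be reached by a path made of finitely many trajectory arcs of fields in $\mathcal G$. The path stays at distance less than $\rho$ from $x$.

*Proof.* Put $h=h_d/(35\Lambda)$. Let $\chi$ be smooth, equal to $1$ on $B(0,3)$ and supported in $B(0,4)$. Call a point $z$ of the lattice $(h/\sqrt d)\mathbb Z^d$ *free* if $B(z,4h)$ lies in $\Omega\setminus A^+$ and, when $\sigma=0$, contains no sample. Let $\mathcal G$ consist of $f$ and the fields
$$f\pm\alpha\,\chi\big((\cdot-z)/h\big)\,\mathsf e_l,\qquad z\text{ free},\quad1\le l\le d.$$
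Here $\alpha=c'\varepsilon_d$, with $c'$ so small that Lemma 3(iii) applies and $2\alpha\le h$.

Let $x\in X_\rho$, $x(t)=\varphi_t(x)$ and $v=|f(x)|$. By Grönwall's inequality and (4), $|\dot x(t)-f(x)|\le v/4$ on $[0,t_0]$. Put $t_j=20(j-1)h/v$ for $1\le j\le\lfloor t_0v/(20h)\rfloor$, and choose a lattice point $z_j$ within $h/2$ of $x(t_j)$. Then $14h\le|z_{j+1}-z_j|\le26h$.

Two consecutive balls $B(z_j,4h)$ are therefore disjoint, and their union has diameter at most $34h$. When $\sigma=0$, this union contains at most one sample. By (4), all the balls lie in $\Omega\setminus A^+$. So at least one of any two consecutive $z_j$ is free. The intervals $I_j=[t_j,t_j+h/v]$ with $z_j$ free thus have total length $\ell\ge t_0/50$, and $|x(t)-z_j|\le2h$ on $I_j$.

For $a\in B(0,1)$, define an input $u_a$ as follows. Split each of these $I_j$ into $d$ equal parts. On the initial fraction $|a_l|$ of the $l$-th part, set $u_a=\alpha\operatorname{sign}(a_l)\mathsf e_l$. Elsewhere set $u_a=0$. Then
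$$\int u_a=\frac{\alpha\ell}d\,a,\qquad\int|u_a|\le\frac{\alpha\ell}{\sqrt d}.$$
Let $y_a$ solve $\dot y=f(y)+u_a$ with $y(0)=x$. Grönwall's inequality gives $|y_a(t)-x(t)|\le e^{Mt}\alpha\ell/\sqrt d\le h$. Hence $y_a\in B(z_j,3h)$ on $I_j$, and $y_a$ is a path of the required kind.

The same estimate and (4) show that the continuous map
$$\Psi(a)=\frac d{\alpha\ell}\big(y_a(t_0)-x(t_0)\big)$$
satisfies $|\Psi(a)-a|\le\sqrt d\,(e^{Mt_0}-1)\le1/4$. For $|b|\le1/2$, Brouwer's theorem gives a fixed point of $a\mapsto b+a-\Psi(a)$, that is, a solution of $\Psi(a)=b$. So the endpoints cover $B(x(t_0),\alpha\ell/(2d))$. $\square$

**Theorem 5.** Under Assumption 3, let $\widehat R$ be an invariant estimator and $f\in\mathcal F^\circ$. With $\mathbb P_f$-probability at least $1-Cn^{-1/(d+2)}$, and surely if $\sigma=0$,

$$x\in\widehat R\cap X_\rho\quad\Longrightarrow\quad B(\varphi_{t_0}(x),c\varepsilon_d)\subset\widehat R\subset R(f).\tag{5}$$

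*Proof.* By Proposition 4, (5) holds as soon as the event of Definition 1 occurs for every $g\in\mathcal G$. By Lemma 3(i), this is certain if $\sigma=0$. If $\sigma>0$, it fails with probability at most $Ch_d^{-d}n^{-(d+1)/(d+2)}$, and $h_d^{-d}\le n^{d/(d+2)}$. $\square$

## 4 Learning along trajectories

We now build a sound estimator that only needs robustness to disturbances of size $\varepsilon_{d-1}$.

### 4.1 Averaging local information

Let $H\le1$ be a power of two, and partition $\Omega$ into dyadic cubes $Q$ of side $H$. Split each $Q$ into $\mu^d$ equal subcubes, and suppose that one sample is selected in the interior of each subcube. The *local fit* $\hat f$ is, on each $Q$, the least squares polynomial of degree less than $s$ for the selected samples of $Q$.

**Lemma 6.** There is an integer $\mu_0$ such that the following hold for $\mu\ge\mu_0$.

(i) We have $\hat f-f=b+\sigma\sum_i\lambda_iW_i$ with deterministic functions $b$ and $\lambda_i$. Each $\lambda_i$ is bounded by $C\mu^{-d}$ and vanishes outside the cube containing $x_i$. The numbers $b_Q=\sup_Q|b|$ satisfy $\|(b_Q)\|_{\ell^p}\le CH^\nu\|f\|_\Sigma$.

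(ii) Let $f\in\mathcal F$ and $\gamma>0$. Fix points $y_j\in\Omega$ and weights $\pi_j\ge0$, of total weight at most $1$, and of weight at most $\theta$ in each cube. With probability at least $1-n^{-\gamma}$,

$$\Big|\sum_j\pi_j(\hat f-f)(y_j)\Big|\le C_\gamma\Big(H^\nu\theta^{1/p}+\sigma\sqrt{\theta\mu^{-d}\log n}\Big).\tag{6}$$

*Proof.* Rescale $Q$ to the unit cube, and let the vector $P(x)$ list an orthonormal basis of the polynomials of degree less than $s$. The matrix $G=\mu^{-d}\sum_iP(x_i)P(x_i)^\top$ is a Riemann sum within $C/\mu$ of the identity. So $G\succeq I/2$ for large $\mu$, and $\lambda_i(x)=\mu^{-d}P(x)^\top G^{-1}P(x_i)$ has the stated bound.

The fit reproduces polynomials, so $b_Q$ is at most $C$ times the error of best uniform polynomial approximation on $Q$. By the Bramble–Hilbert lemma, valid also for fractional orders [21], and Sobolev embedding, this error is at most $CH^{s-d/p}|f|_{W^{s,p}(Q)}$. The $\ell^p$ norm of these seminorms over all $Q$ is at most $C\|f\|_\Sigma$, which proves (i).

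Let $\pi_Q$ be the weight in $Q$. Then $\sum\pi_Q\le1$ and $\sum\pi_Q^2\le\theta$, so $\sum\pi_Qb_Q\le CH^\nu\theta^{1/p}$. The noise term is a centred Gaussian vector whose components have variance at most $C\sigma^2\mu^{-d}\sum\pi_Q^2$. The Gaussian tail bound gives (6). $\square$

A single point has $\theta=1$, which leads to $\varepsilon_d$. A curve travelled at positive speed has $\theta$ of order $H$, which leads to $\varepsilon_{d-1}$.

### 4.2 A convex scheme for the flow

The curve along which to average is itself unknown. We find it by a Picard iteration that runs from coarse to fine and uses fresh samples at each step.

**Batches.** Let $\ell$ be the smallest power of two exceeding $2\Lambda n^{-1/d}$. Select a sample in the interior of each cube $\ell(j+[0,1]^d)\subset\Omega$, $j\in\mathbb Z^d$. Batch $r\ge0$ consists of those with $j\in2^r\mathsf e_1+2^{r+1}\mathbb Z^d$. The batches are disjoint, and batch $r$ has one sample in each dyadic cube of side $2^{r+1}\ell\le1$.

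**Fits.** Let $H_k$ be the smallest power of two that is at least $\max\{h_k,2\mu_0\ell\}$, and define $\bar r$ by $2^{\bar r}H_{d-1}=1$. The local fit $\hat f_0$ uses batch $0$ and side $H_d$. For $1\le r\le\bar r$, the local fit $\hat f_r$ uses batch $r$ and side $2^rH_{d-1}$.

**Cells.** Fix $\tau>0$ with $M\tau\le2^{-s-2}$ and $2M\tau\le\operatorname{dist}(X,\partial\Omega)$. Put $J=\lceil1/\varepsilon_{d-1}\rceil$ and $\eta=\tau/J$. Tile $\mathbb R^d$ with closed cubes of side $\eta$, called *cells*. For the centre $z$ of a cell meeting $\overline X$, let $u_z$ be the projection of $\hat f_0(z)$ onto $B(0,M)$, and set
$$\mathcal C_z=\big\{(y_0,\dots,y_J):\ y_0=z,\ \ |y_{j+1}-y_j-\eta u_z|\le\eta|u_z|/2\ \text{ for all }j<J\big\}.$$
These discrete curves lie in $\Omega$.

**Problem 7.** Start from $y_j^{\bar r+1}=z+j\eta u_z$. For $r=\bar r,\dots,1$, let $y^r$ be the least-norm solution of the SOCP
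$$\min_{y\in\mathcal C_z}\ \max_{j\le J}\Big|y_j-z-\eta\sum_{i<j}\hat f_r(y_i^{r+1})\Big|.$$

**Proposition 8.** There are $C_0,C_1$ such that, for every $f\in\mathcal F$, the following hold with probability at least $1-1/n$ for all cells meeting $\overline X$. First, $|u_z-f(z)|\le C_0\varepsilon_d$. Second, if $|u_z|\ge8C_0\varepsilon_d$, then

$$|\varphi_t(x)-y_j^1|\le\delta_z:=C_1\varepsilon_{d-1}|u_z|^{-1/2}\tag{7}$$

for all $x$ in the cell, all $j\le J$, and all $t\in[0,\tau]$ with $|t-j\eta|\le\eta$.

*Proof.* We apply (6) polynomially many times in $n$, so a fixed large $\gamma$ and a union bound give the stated probability. The first claim follows from (3) and (6), with $\theta=1$ and $\mu^{-d}\le C/(nH_d^d)$.

Write $u=u_z$ and $\bar y_j=\varphi_{j\eta}(z)$. For $t\le\tau$,
$$|f(\varphi_t(z))-u|\le|f(z)|/4+|u|/8\le|u|/2,$$
so $\bar y\in\mathcal C_z$.

A curve in $\mathcal C_z$ advances by at least $\eta|u|/2$ in the direction $u$ at each step. If each of its points has weight $\eta$, a cube of side $2^rH_{d-1}$ therefore receives weight at most $C2^rH_{d-1}/|u|$. The curve $y^{r+1}$ does not depend on batch $r$. Conditionally on the other batches, (3) and (6) with $\mu^{-d}\le C/(nH_{d-1}^d)$ give
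$$\max_j\Big|\eta\sum_{i<j}(\hat f_r-f)(y_i^{r+1})\Big|\le C2^{rs}\varepsilon_{d-1}|u|^{-1/2}.$$

Let $E_r=\max_j|y_j^r-\bar y_j|$. We have $|\bar y_j-z-\eta\sum_{i<j}f(\bar y_i)|\le M^2\eta$. Since $\bar y$ is feasible, the projection in Problem 7 at most doubles the distance to $\bar y$. Hence
$$E_r\le2M\tau E_{r+1}+C2^{rs}\varepsilon_{d-1}|u|^{-1/2}.$$
As $2M\tau\le2^{-s-1}$ and $E_{\bar r+1}\le1$, summing the geometric series gives
$$E_1\le H_{d-1}^{s+1}+C\varepsilon_{d-1}|u|^{-1/2}\le C\varepsilon_{d-1}|u|^{-1/2}.$$
Replacing $(z,j\eta)$ by $(x,t)$ adds at most $C\eta$. $\square$

*Remark.* The contraction uses only the Lipschitz constant of the true field. No bound on the derivatives of the fits is needed, which is why noisy Lipschitz fields are covered.

### 4.3 Algorithm

**Algorithm 1.**

*Input:* dataset, sets $X$ and $A$, side information. *Output:* RoA estimate $\widehat R$.

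1. Solve Problem 7 for each cell meeting $\overline X$ with $|u_z|\ge8C_0\varepsilon_d$.
2. Mark all cells contained in $A$.
3. Mark a cell treated in step 1 if all its balls $B(y_j^1,\delta_z)$ lie in $X$ and all cells meeting $B(y_J^1,\delta_z)$ are already marked. Repeat until nothing changes.
4. Return the union of the marked cells.

For fixed $d$ and $s$, the number and size of the SOCPs are polynomial in $n$. To describe the output, fix a ball $A_0=B(0,a_0)$ with $B(0,2a_0)\subset A$.

**Definition 9.** An *$\varepsilon$-chain* is a sequence $(\xi_j)_{j\ge0}$ with $|\xi_{j+1}-\varphi_\tau(\xi_j)|\le\varepsilon$. A point belongs to $R_\varepsilon(f)$ if every $\varepsilon$-chain starting there reaches $A_0$ and, until it does, its arcs $\varphi_{[0,\tau]}(\xi_j)$ stay at distance more than $\varepsilon$ from $\mathbb R^d\setminus X$.

Clearly $R_\varepsilon(f)\subset R(f)$.

**Theorem 10.** Under Assumptions 1 to 3, Algorithm 1 is sound. If $|f|\ge\rho>0$ on $R(f)\setminus A_0$, then with probability at least $1-1/n$,
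$$R_{C\varepsilon_{d-1}}(f)\subset\widehat R\subset R(f),$$
where $C$ depends on $f$ only through $\rho$.

*Proof.* Work on the event of Proposition 8. By (7), a trajectory starting in a cell marked in step 3 stays in $X$ on $[0,\tau]$ and ends in a cell marked earlier. Induction and Assumption 2 give $\widehat R\subset R(f)$.

Let $\varepsilon=2C_1(\rho/2)^{-1/2}\varepsilon_{d-1}$, and suppose that $\xi\in R_\varepsilon(f)$ lies in an unmarked cell. Then $\xi\notin A_0$, so $|f(\xi)|\ge\rho$ and $|u_z|\ge\rho/2$. The cell was therefore treated in step 1, and
$$B(y_j^1,\delta_z)\subset B(\varphi_{j\eta}(\xi),\varepsilon)\subset X.$$
Since the cell is unmarked, some $\xi'\in B(\varphi_\tau(\xi),\varepsilon)$ lies in an unmarked cell, and $\xi'\in R_\varepsilon(f)$. Repeating the argument produces an $\varepsilon$-chain from $\xi$ that never reaches $A_0$, a contradiction. $\square$

*Remark.* With exact data, Theorem 10 can be applied to any consistent model $g$ satisfying its speed condition, and gives $R_{C\varepsilon_{d-1}}(g)\subset R(f)$. Under Hilbert bounds, it is thus enough to test one model against disturbances of order $n^{-(\nu+1/2)/d}$. This is smaller than the worst-case interpolation error of that model.

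## 5 The price of Lyapunov certificates

### 5.1 Repelling boundaries: exactly one dimension

**Assumption 4.** The origin is the only equilibrium in $\overline{R(f)}$, and $\partial R(f)$ meets $X$. The boundary is repelling: there are $T,\delta_0>0$ with
$$\operatorname{dep}(\varphi_T(x))\ge\min\{2\operatorname{dep}(x),\delta_0\}\qquad\text{for all }x\in R(f).$$

The repelling condition holds for a planar RoA bounded by a hyperbolic unstable cycle, as in the reverse-time Van der Pol oscillator. It also holds in any dimension when $\overline{R(f)}$ lies in the unconstrained basin of $0$, so that only the state constraints limit the RoA.

**Theorem 11.** Let Assumptions 1 to 4 hold, and let $f\in\mathcal F^\circ$ be smooth. There are $c,C$, depending on $f$, such that:

(a) every invariant estimator has $\Delta\ge c\varepsilon_d$, and some invariant estimator has $\Delta\le C\varepsilon_d$;

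(b) every sound estimator has $\Delta\ge c\varepsilon_{d-1}$, and Algorithm 1 has $\Delta\le C\varepsilon_{d-1}$.

For a given estimator, each inequality holds with probability at least $1-Cn^{-1/(d+2)}$, and surely if $\sigma=0$. The two estimators attaining the upper bounds do not depend on $f$.

The sample sizes needed for $\Delta\le\varepsilon$ therefore have the following orders, with an additional factor $\log(1/\varepsilon)$ in the noisy rows.

| Side information | Data | Best invariant estimator | Best sound estimator |
|---|---|---|---|
| Lipschitz or derivative | exact | $\varepsilon^{-d/s}$ | $\varepsilon^{-d/s}$ |
| Lipschitz or derivative | noisy | $\varepsilon^{-2-d/s}$ | $\varepsilon^{-2-(d-1)/s}$ |
| Hilbert | exact | $\varepsilon^{-d/\nu}$ | $\varepsilon^{-d/(\nu+1/2)}$ |
| Hilbert | noisy | $\varepsilon^{-2-d/\nu}$ | $\varepsilon^{-2-(d-1)/(\nu+1/2)}$ |

*Proof.* **Upper bounds.** We first show that, for small $\varepsilon$,

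$$\{\operatorname{dep}\ge C\varepsilon\}\subset R_\varepsilon(f).\tag{8}$$

The complement of $R(f)$ is invariant in backward time, so $\operatorname{dep}(\varphi_t(x))\ge e^{-Mt}\operatorname{dep}(x)$. Together with Assumption 4, this yields an integer $L$ and $\delta_1>0$ such that
$$\operatorname{dep}(\varphi_{L\tau}(x))\ge3\min\{\operatorname{dep}(x),\delta_1\}.$$
During $L$ steps, an $\varepsilon$-chain and its arcs stay within $C'\varepsilon$ of the trajectory of its first point. If $\operatorname{dep}(\xi_0)\ge C\varepsilon$ with $C$ large, these arcs have depth greater than $\varepsilon$, and $\operatorname{dep}(\xi_L)\ge2\min\{\operatorname{dep}(\xi_0),\delta_1\}$.

By repetition, the chain reaches the compact set $\{\operatorname{dep}\ge\delta_1\}$. From that set the flow converges uniformly to $0$, with depth bounded below. For small $\varepsilon$, the chain follows the flow into $A_0$ in a bounded number of steps. This proves (8), and Theorem 10 gives the upper bound in (b).

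For (a), set $F(x)=B(u_z,C\varepsilon_d)$, where $z$ is the centre of a cell containing $x$. On the event of Proposition 8, $f(x)\in F(x)$ on $\overline X$. Call a solution of $\dot y\in F(y)$ *bad* if it avoids $A$ and either reaches $\partial X$ or remains in $X$ forever. Let $\widehat S$ be the set of points of $X$ from which no bad solution starts.

Trajectories of $f$ are solutions, so $\widehat S\subset R(f)$. Solutions can be concatenated, so $\widehat S$ is invariant for $f$. Over a time $\tau$, any solution stays within $C''\varepsilon_d$ of the trajectory of $f$ with the same initial point. Hence $R_{C''\varepsilon_d}(f)\subset\widehat S$, and (8) applies.

**Lower bounds.** Choose $z\in\partial R(f)\cap X$ and $r>0$ such that $B(z,3r)$ lies in $X\setminus A^+$ and contains no equilibrium. Choose $\rho\le r$ with $B(z,r)\subset X_\rho$, and suppose that (5) holds.

Let $x\in\widehat R\cap B(z,r)$ and $|x'-x|\le c\varepsilon_d/2$. By (4) and (5), the trajectory of $x'$ stays in $X$ on $[0,t_0]$ and ends in $R(f)$, so $x'\in R(f)$. Thus $\widehat R$ contains no point of $B(z,r)$ of depth at most $c\varepsilon_d/2$. The depth is continuous, zero at $z$, and positive somewhere in $B(z,r)$. So some point of this ball has depth exactly $c\varepsilon_d/2$, which completes (a).

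The lower bound in (b) is Proposition 13 in Appendix B. $\square$

*Example.* For lightly damped systems, the difference can be almost the whole set to be certified. Let $d=2$, let $X$ and $A$ be the centred discs of radii $0.5$ and $0.1$, and let $f(x)=\omega(-x_2,x_1)-\zeta x$. Fix $\omega>0$ so small that $f\in\mathcal F^\circ$ for $0<\zeta\le\omega$. Then $R(f)=X$. Suppose that $C\varepsilon_1\le\zeta\le c\varepsilon_2$, which is possible in the last three rows of the table.

Along the chains of Theorem 10, the radius decreases by at least a fixed amount per step outside $A_0$. So Algorithm 1 certifies the disc of radius $0.49$. Repeated use of (5), on the other hand, increases the radius until $X$ is left. So every invariant estimate is contained in the disc of radius $0.11$. Both statements hold with probability tending to one.

### 5.2 Hilbert bounds: a loss that grows with the dimension

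A trajectory that is forced to visit many different places exhausts a Hilbert budget faster than a short arc does. The next theorem exploits this.

For exact data, a *common LF* is any function $V:X\to\mathbb R$ that decreases strictly along every trajectory arc in $X\setminus A$ of every consistent field. The functions of [1, Theorem 4] have this property.

**Theorem 12.** Consider exact data and a Hilbert bound with $\nu>1$. Let $d\ge4$, $X=(-\frac12,\frac12)^d$ and $A=[-\frac1{20},\frac1{20}]^d$. Fix an integer $2\le m\le d-2$ and put $\gamma=1+\frac m{2\nu}$. For every large $N$ there is a smooth field $f\in\mathcal F^\circ$ with the following properties.

(a) Its values on a grid of at most $N$ points prove that all of $X$ is attracted: every consistent $g$ has $R(g)=X$.

(b) If its values at $n$ quasi-uniform points admit a common LF, then $n\ge cN^\gamma$.

(c) If its values at $n$ arbitrary points admit a common LF, then $n\ge cN^{\gamma(1-m/d)}$.

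For $m=d-2$, the exponent in (b) is $1+\frac{d-2}{2\nu}$. For $m=\lfloor d/2\rfloor$, the exponent in (c) exceeds $\frac d{8\nu}$.

*Proof.* See Appendix A. $\square$

*Remark.* The system has one slowly decreasing coordinate and $m$ oscillators, phase-locked with coprime periods. No consistent field can break the locking. A trajectory that failed to converge would therefore visit so many places that the budget could not cancel the decrease on average. A common LF, however, must allow for that cancellation at each point separately.

Consequently, for fixed $\nu$, no polynomial of dimension-independent degree bounds the number of samples needed by LFs in terms of the number that suffices.

### 5.3 Comparison with related works

For exact data and a Lipschitz bound, the main case of [1], Theorem 11 shows that invariance costs only a constant factor under Assumption 4. For Hilbert bounds, [1] points to a computational obstacle, namely that the uncertainty radius is not a convex function of the state. Theorems 11 and 12 reveal an obstacle of information as well. It persists with optimal pointwise bounds, such as those of [6], and with arbitrary Lyapunov candidates.

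Compared with [17, 18], the present bounds hold simultaneously for all initial states and over an infinite horizon. They also cover Lipschitz fields, and exact data under Hilbert bounds, where there is no variance to average. Compared with [14, 15], they prove that giving up invariance is necessary for the optimal rate in the last three rows of the table.

The results concern orders of magnitude, and their constants depend on $d$. Theorem 11 does not address actively chosen samples. In Theorem 12 the system depends on $N$, and part (a) states that the data are informative. It does not claim that Algorithm 1 detects this.

## 6 Conclusion

Lyapunov functions can waste a polynomial factor of a fixed dataset. For smooth systems with a repelling, equilibrium-free boundary, quasi-uniform data and a bound with slack, the best invariant estimate has accuracy of order $\varepsilon_d$. The best estimate has accuracy of order $\varepsilon_{d-1}$, and convex programs attain it. With exact data and Hilbert bounds, some systems force a loss whose exponent grows linearly with the dimension, wherever the samples are placed. Finding a tractable general certificate that captures this long-time averaging remains open.

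## Appendix A. Proof of Theorem 12

Let $h$ be the smallest power of two with $(2\mu_0/h)^d\le N$, so that $h$ has order $N^{-1/d}$. The grid consists of the centres of the cubes of side $h/\mu_0$ that tile $\Omega$. By Bertrand's postulate, there are distinct primes $q_2,\dots,q_m$ in $[h^{-1},2^mh^{-1}]$. Put $T=q_2\cdots q_m\ge h^{1-m}$.

**Step 1: the oscillators.** We use the classical mechanism of phase locking [22]. Fix smooth $1$-periodic functions $a$ and $\kappa$ such that:

- $0\le a\le1$, with $a=1$ on $[-\frac18,\frac18]$ and $a=0$ on $[\frac14,\frac34]$;
- $0\le\kappa\le\frac14$, with $\kappa=0$ on $[\frac18,\frac78]$ and $\bar\kappa:=\int_0^1\kappa>0$.

Let $v_j=a+\omega_j(1-a)$, where $\omega_j\in(0,1]$ is chosen so that $\int_0^1d\theta/v_j=q_j$. Then $1/(2q_j)\le v_j\le1$. With $\mathbb T=\mathbb R/\mathbb Z$, consider on $\mathbb T^m\times\mathbb R^{d-1-m}$ the system

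$$\dot\theta_1=1,\qquad\dot\theta_j=v_j(\theta_j)-\kappa(\theta_j)\sin2\pi(\theta_j-\theta_1)\quad(2\le j\le m),\qquad\dot z=-\chi_1(z)z.\tag{9}$$

All cutoffs $\chi_i$ are smooth, take values in $[0,1]$, and do not depend on $N$. Here $\chi_1=0$ for $|z|\le1$ and $\chi_1=1$ for $|z|\ge2$.

Lift the angles to $\mathbb R$, and set $u_j=\int_0^{\theta_j}d\theta/v_j$ and $\psi_j=u_j-\theta_1$. Where $\kappa(\theta_j)\ne0$, we have $v_j=1$ and $u_j\equiv\theta_j\pmod1$, because $q_j$ is an integer. So (9) gives
$$\dot u_j=1-\kappa(\theta_j)\sin2\pi\psi_j.$$
In particular, $u_j=\theta_1=t$ defines a $T$-periodic solution $\theta^*(t)$ on $\mathbb T^m$.

**Step 2: the field.** The torus $\mathbb T^m$ embeds in $\mathbb R^{m+1}$ with trivial normal bundle. Since $m\le d-2$, we can fix a smooth embedding
$$\iota:\mathbb T^m\times B(0,3)\to(-\tfrac12,\tfrac12)^{d-1}.$$
Let $U_r=\iota(\mathbb T^m\times B(0,r))$. Using a fixed cutoff, define a field $G$ on $\mathbb R^{d-1}$ that is given by (9) on $U_2$ and equals $-w$ at points $w\notin U_3$.

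Let $\chi_2(y)$ vanish for $y\le\frac1{16}$ and equal $1$ for $y\ge\frac18$. Let $\chi_3$ have compact support in $\operatorname{int}U_2\times(\frac14,\frac12)$ and equal $1$ on $U_1\times[0.3,0.4]$. For $x=(w,y)\in\mathbb R^{d-1}\times\mathbb R$ and a number $\zeta\in(0,1)$ chosen in Step 5, set
$$f(w,y)=\Big(\chi_2(y)G(w)-(1-\chi_2(y))\,w,\ \ -y+(1-\zeta)\chi_3(w,y)\,y\Big).$$
On $A$ we have $f(x)=-x$, so Assumption 2 holds and $A^+=A$. Every derivative of $f$ is bounded independently of $N$ and $\zeta$. Multiplying all fields and $\beta$ by one constant changes no orbit, so we may assume that $f\in\mathcal F^\circ$.

**Step 3: reduction to an average.** Let $g=f+e$ be consistent with the grid data. Since $e$ vanishes on the grid, its local fit is zero. Lemma 6(i) then gives the following sampling inequality, of the kind proved in [23], over the dyadic cubes of side $h$:
$$\sum_Q\sup_Q|e|^2\le Ch^{2\nu}.$$
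In particular $|e|\le Ch^\nu$. If a curve spends time at most $Ch$ in each cube during an interval $I$, the Cauchy–Schwarz inequality gives

$$\int_I|e(x(t))|\,dt\le Ch^\nu(h|I|)^{1/2}.\tag{10}$$

For large $N$, the field $g$ points strictly into $X$ on $\partial X$. Consider a trajectory of $g$ in $X$. If $y\le\frac14$ at some time, then $\dot y=-y+O(h^\nu)$ from that time on. Eventually $\dot x=-x+O(h^\nu)$, and the trajectory enters $A\subset R(g)$.

Suppose instead that $y>\frac14$ forever. Outside $U_2$ we have $\dot y\le-\frac18$, so $w$ enters $U_2$. It stays there, because $|z|$ decreases at $|z|=2$. From then on,

$$\dot y\le-\frac\zeta4+|e|,\qquad\dot\theta_1=1+O(|e|),\qquad\dot u_j=1-\kappa(\theta_j)\sin2\pi\psi_j+O(|e|/h).\tag{11}$$

Since $\nu>1$, both $\dot\theta_1$ and $\dot u_j$ lie in $[\frac12,\frac32]$ for large $N$. If $x(t)$ and $x(t')$ lie in the same cube, their angles differ by at most $Ch$ modulo $1$. Hence

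$$\operatorname{dist}\big(\theta_1(t')-\theta_1(t),\mathbb Z\big)\le Ch,\qquad\operatorname{dist}\big(u_j(t')-u_j(t),q_j\mathbb Z\big)\le C.\tag{12}$$

**Step 4: no phase can slip.** Fix $j\ge2$, an interval $I$ of length $2q_j$, and $t\in I$. The second condition in (12) confines $t'\in I$ to a bounded number of intervals of bounded length. Within these, the first condition leaves a set of measure at most $Ch$. So (10) applies, and gives $\int_I|e|\le Ch^\nu$. By (11),
$$\dot\psi_j=-\kappa(\theta_j)\sin2\pi\psi_j+r(t),\qquad\int_I|r|\le\delta:=Ch^{\nu-1}.$$
During $I$, the angle $\theta_j$ makes at least one full turn at speed at most $\frac32$. Therefore $\int_I\kappa(\theta_j)\,dt\ge\frac23\bar\kappa$.

Suppose that $\psi_j$ crosses an integer translate of $[\frac18,\frac38]$ upwards, remaining inside it during the crossing. Split the duration of the crossing into $L\ge0$ intervals of length $2q_j$ and a shorter remainder. Since $\sin2\pi\psi_j\ge1/\sqrt2$ throughout,
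$$\frac14\le-L\,\frac{\sqrt2}3\,\bar\kappa+(L+1)\delta.$$
For small $\delta$ this fails for every $L$. In the same way, $\psi_j$ cannot cross an integer translate of $[-\frac38,-\frac18]$ downwards. Consequently, for all $t$ and $t'$,

$$|\psi_j(t')-\psi_j(t)|\le2.\tag{13}$$

**Step 5: proof of (a).** Let $I$ have length $T$. Fix $t\in I$, and let $t'\in I$ be such that $x(t')$ lies in the same cube as $x(t)$. By (12), $\theta_1(t')-\theta_1(t)$ is within $Ch$ of an integer $l$ with $|l|\le2T$. By (12) and (13), $l$ is within $C$ of $q_j\mathbb Z$ for every $j$. The Chinese remainder theorem leaves a bounded number of such $l$.

So the trajectory spends time at most $Ch$ in each cube during $I$, and (10) gives
$$\frac1T\int_I|e|\,dt\le Ch^\nu(h/T)^{1/2}\le C_2h^{\nu+m/2},$$
where $C_2$ does not depend on $\zeta$. Choose
$$\zeta=8C_2h^{\nu+m/2}.$$
By (11), $y$ then decreases by at least $\zeta T/8$ on every interval of length $T$. This contradicts $y>\frac14$ and proves (a). Note that $\zeta^{-d/\nu}\ge cN^\gamma$.

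**Step 6: proof of (c).** For $|z|\le1$ and $y\in[0.3,0.4]$, consider the closed curve $\Gamma(t)=(\iota(\theta^*(t),z),y)$ in $X\setminus A$. It satisfies
$$\dot\Gamma=f(\Gamma)+\zeta y\,\mathsf e_d.$$
The parameter $(z,y)$ has dimension $d-m$. We can therefore choose $n+1$ such curves at mutual distance greater than $2H$, where $H=c(n+1)^{-1/(d-m)}$ and $c$ is small. One of them has no sample within distance $H$.

Suppose that $\zeta\le c'H^\nu$, with $c'$ small. For any point $x$ of that curve, add to $f$ a multiple of a bump supported in $B(x,H)$, equal to $\zeta y\,\mathsf e_d$ near $x$. By Lemma 3(ii), the resulting field is consistent. It has an arc of $\Gamma$ around $x$ as a trajectory. A common LF would thus decrease strictly all around a closed curve, which is impossible.

Hence $\zeta>c'H^\nu$. This gives $n+1\ge c\zeta^{-(d-m)/\nu}$ and proves (c).

**Step 7: proof of (b).** By (c), $n$ is large, so Proposition 4 is available. Take the curve $\Gamma$ with $z=0$ and $y=0.35$. It lies in $X_\rho$, at distance at least $\rho$ from $\partial X$, for some $\rho>0$ independent of $N$. Choose $t_0$ as in (4), with $1/t_0$ an integer. Then
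$$|\Gamma(t+t_0)-\varphi_{t_0}(\Gamma(t))|\le\zeta.$$
If $\zeta\le c\varepsilon_d=cn^{-\nu/d}$, Proposition 4 joins $\Gamma(t)$ to $\Gamma(t+t_0)$ by arcs of consistent fields in $X\setminus A$. After $T/t_0$ steps the path closes, which again excludes a common LF. Hence $n\ge c\zeta^{-d/\nu}\ge cN^\gamma$. $\square$

## Appendix B. Assessing the conservatism of Algorithm 1

A perturbation that pushes a trajectory out of the RoA might push it back in on a later visit. We avoid this by making the net effect of every later visit zero.

**Proposition 13.** Under Assumption 3, let $f\in\mathcal F^\circ$ be smooth, and let $z\in\partial R(f)\cap X$ satisfy $f(z)\ne0$. There is $c>0$, depending on $f$ and $z$, such that every sound estimator has $\Delta\ge c\varepsilon_{d-1}$ with probability at least $1-n^{-(d+1)/(d+2)}$, and surely if $\sigma=0$.

*Proof.* Choose a smooth flow box around $z$ inside $X\setminus A^+$. It has coordinates $(t,w)\in\mathbb R\times\mathbb R^{d-1}$, with $|t|,|w|\le3r$, in which $f=\partial_t$. In this box, membership in $R(f)$ depends only on $w$.

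By continuity of the depth, there is a point $x=(t_*,w_0)$ with $|t_*|,|w_0|\le r$ and $\operatorname{dep}(x)=c\varepsilon_{d-1}$. Hence some line $w=w_1$ lies outside $R(f)$, with $0<|w_1-w_0|\le Cc\,\varepsilon_{d-1}$.

Let $h=h_{d-1}/L$ and $N=\lfloor r/(2h)\rfloor$, where $L$ is a constant. Let $\vartheta\ge0$ be smooth, supported in $(-\frac12,\frac12)$, with integral $1$. Let $\chi$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Define
$$Y(w)=\chi\Big(\frac{w-w_0}h\Big)\frac{w_1-w_0}{|w_1-w_0|},\qquad\phi_j(t,w)=\vartheta\Big(\frac{t-t_*}h-j\Big)\big(0,Y(w)\big),\quad1\le|j|\le2N.$$
In the original coordinates, the $\phi_j$ are bumps of width $h$ with disjoint supports.

If $\sigma=0$ and $L$ is large, two consecutive supports together contain at most one sample. So we can select $N$ positive indices and $N$ negative indices, with supports free of samples when $\sigma=0$. Summing over the selected indices, set
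$$g=f+\alpha\sum_j\operatorname{sign}(j)\,\phi_j,\qquad\alpha=\frac{|w_1-w_0|}{Nh}\le Cc\,\varepsilon_{d-1}.$$
For small $c$, Lemma 3(iii) shows that $g$ is hidden at $f$, and also $|w_1-w_0|\le h$.

In the box, trajectories of $g$ satisfy $\dot t=1$ and $\dot w=\Theta(t)Y(w)$, where
$$\int_{t>t_*}\Theta=-\int_{t<t_*}\Theta=|w_1-w_0|.$$
Thus $w$ follows the flow of the autonomous field $Y$ for a time $\int\Theta$. The trajectory of $x$ therefore leaves the box at $(3r,w_1)\notin R(f)$.

On every later crossing $\int\Theta=0$, so the trajectory leaves the box at the same point and time as under $f$. Outside the box it thus coincides with the $f$-trajectory of $(3r,w_1)$, which leaves $X$ or fails to converge to $0$. Hence $x\notin R(g)$.

By soundness, $x\in\widehat R$ can hold only on an event of $\mathbb P_g$-probability at most $1/n$. By Lemma 3(i), $x\notin\widehat R$ with the stated $\mathbb P_f$-probability, and then $\Delta\ge\operatorname{dep}(x)=c\varepsilon_{d-1}$. $\square$
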